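# Low-Stretch Skeletons: Generalizing Low-Stretch Spanning Trees to Finite Element Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *skeletons* of finite element matrices. A skeleton is a basis chosen from the rows of the factored matrix. It is a spanning tree when the matrix is a graph Laplacian, and a statically determinate substructure when the matrix comes from linear elasticity. We show that elasticity with bounded coefficients, on any quasi-uniform mesh of a fixed Lipschitz domain in two or more dimensions, has a skeleton of *constant* average stretch. Any fixed moment of the stretch can be bounded as well. The skeleton can be built in linear time, and systems in it can be solved in linear time. This is better than what is possible for graphs, where the square grid already forces logarithmic average stretch. We also show that, unlike for graphs, the coefficients cannot be arbitrary: with three values of Young's modulus on a square, every skeleton can be forced to have average stretch $\Omega(n^{1/4})$. The two results answer, for elasticity, the question of Avron and Toledo of whether low-stretch trees extend to finite element matrices.

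## 1 Introduction

We investigate whether finite element matrices have an analogue of the low-stretch spanning tree. Avron and Toledo [4] generalized effective resistance sampling to these matrices, and they identified this analogue as a missing piece of the theory. We construct it for linear elasticity with bounded coefficients, and we prove that it does not exist for arbitrary coefficients.

Low-stretch trees were introduced by Alon, Karp, Peleg and West [2]. Every connected weighted graph has a spanning tree of polylogarithmic average stretch [7, 1]. Such trees are the starting point of many solvers for diagonally dominant systems [16, 11, 10]. Systems in the tree are easy to solve, and the stretches supply the probabilities for sampling the other edges.

Scalar elliptic problems can often be approximated by Laplacians, so they inherit these trees [5]. Elasticity has been harder. Shklarski and Toledo [15] and Daitch and Spielman [6] use spanning trees of the graph of adjacent elements. A chain of $k$ elements bends, however, and its compliance can grow like $k^3$ instead of $k$. Kyng, Peng, Schwieterman and Zhang [12] precondition three-dimensional trusses by hollowing them out, which leaves a highly redundant structure. Kyng and Zhang [13] showed that general truss systems are as hard as general linear systems, but this does not determine whether good substructures exist.

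A second line of work selects rows of an arbitrary matrix. A basis of maximal volume gives every row stretch at most $n$ [9], and volume sampling gives average stretch of the same order [3]. We know of no better bound for elasticity on unstructured meshes.

Our construction rests on a difference between currents and forces. A tree must send the whole current along one path. A statically determinate structure can divide a force evenly among many parallel members, using the ancient lever mechanism called a *whiffletree*. We build whiffletrees out of rigid cubes, and larger rigid cubes out of whiffletrees. The cubes are joined only near their corners, as subdomains are in the FETI-DP method [8]. Our lower bound uses a randomly distorted square lattice, a model studied in the physics of isostatic networks [14].

The results are structural. For bounded coefficients on a fixed Lipschitz domain, Korn's inequality and Laplacian solvers already give nearly linear running time, and we do not claim a faster solver.

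## 2 Preliminaries

### 2.1 Notation

The space dimension is $D\ge2$, and $d=D(D+1)/2$. A *rigid motion* is a field $x\mapsto a+Wx$ with $W$ skew-symmetric. A *load* $g$ assigns forces $g_v\in\mathbb R^D$ to finitely many points, and it acts on displacements by the inner product. We write $\|g\|$ for its Euclidean norm and $\|g\|_1=\sum_v|g_v|$.

The *resultant* of $g$ is its restriction, as a functional, to the rigid motions. It is described by the total force and the moment about any chosen point. A load is *balanced* if its resultant is zero. A *facet* is a face of dimension $D-1$.

**Lemma 2.1.** *Let $D$ points at mutual distance $O(s)$ span a simplex of $(D-1)$-volume $\Omega(s^{D-1})$. Every resultant with force $O(1)$ and moment $O(s)$ about one of the points is the resultant of a load of norm $O(1)$ on these points. Dually, within distance $O(s)$ of the points, a rigid motion is bounded by a constant times its largest value at the points.*

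*Proof.* A skew matrix of rank at most one is zero, so a rigid motion that vanishes at the points is zero. The bounds follow by scaling to $s=1$ and compactness. ∎

### 2.2 Bases of maximal volume

**Lemma 2.2** (see [9]). *Every finite family of vectors contains a basis of its span in which all members of the family have coefficients of absolute value at most one.*

*Proof.* Take a basis that spans a parallelepiped of maximal volume, and apply Cramer's rule. ∎

Thus we can remove the redundancy from a family of $O(1)$ vectors while increasing the coefficients of any combination by only a constant factor.

### 2.3 Random matrices

**Theorem 2.3** (a case of [18, Theorem 1.1]). *Let $X_i$ be independent positive semidefinite matrices of order at most $n$, with $\|X_i\|\le\gamma$ and $\sum_i\mathrm E X_i=I$. The eigenvalues of $\sum_iX_i$ lie in $[1/2,3/2]$ with probability at least $1-2ne^{-1/(10\gamma)}$.*

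**Theorem 2.4** (Szarek [17]). *There are absolute constants $c,C>0$ such that, for $1\le k\le N/2$, the $k$th smallest singular value of an $N$-by-$N$ matrix of independent standard Gaussians is at most $Ck/\sqrt N$ with probability at least $1-Ce^{-ck^2}$.*

## 3 Finite Element Matrices of Elastic Bodies

We use the algebraic formulation of [15, 4]. The stiffness matrix is $K=\sum_eK_e=F^TF$, where $K_e=F_e^TF_e$ and $F$ is obtained by stacking the matrices $F_e$. The factors $F_e$ are arbitrary.

Fix a bounded connected Lipschitz domain and a conforming mesh of convex polytopes on it. Dilate both by a factor $L$ so that all elements have diameter at most one, and call the dilated domain $\Omega$. The nodes of an element lie in that element, and each node carries $D$ unknowns. The order of $K$ is $n$.

**Definition 3.1.** The matrix $K$ is *$\beta$-regular* if the following hold.

1. Each element contains a ball of radius $1/\beta$ and has at most $\beta$ nodes, and each $F_e$ has at most $\beta$ rows.
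2. Two elements with a common facet share $D$ nodes that span a simplex of $(D-1)$-volume at least $1/\beta$.
3. On the nodes of $e$, the null space of $K_e$ consists of the rigid motions. The nonzero eigenvalues of $K_e$ lie in $[1/\beta,\beta]$.

This covers the usual Lagrange elements of fixed degree on quasi-uniform meshes. The elasticity tensor may vary arbitrarily between fixed positive bounds. We have $n=\Theta(L^D)$, and every row of $F$ is a balanced load of norm $O(1)$.

**Lemma 3.2.** *The elements that meet a connected open subset of $\Omega$ are connected through facets. If $t$ elements are connected through facets, then every balanced load $g$ on their nodes is a combination of their rows, with coefficients of norm at most $C(t)\|g\|$.*

*Proof.* A connected open set stays connected when the faces of dimension at most $D-2$ are removed. This gives the first claim.

Suppose that $\|F_eu\|\le1$ for each of the $t$ elements. On each element, $u$ is within $O(1)$ of a rigid motion. By Lemma 2.1, the motions of adjacent elements differ by $O(1)$ near these elements. Hence $u$ is within $C(t)$ of a single rigid motion, and $|g^Tu|\le C(t)\|g\|$. The second claim follows by duality. ∎

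In particular, the rows of $F$ span the balanced loads, and $K$ has rank $n-d$.

We use two standard properties of Lipschitz domains. Their constants do not depend on $L$.

- **(J)** There are $c>0$ and a point $x_0$ with $\operatorname{dist}(x_0,\partial\Omega)\ge cL$, such that every point of $\Omega$ is joined to $x_0$ by a unit-speed curve $\gamma$ with $\operatorname{dist}(\gamma(t),\partial\Omega)\ge2ct$.
- **(V)** The points of $\Omega$ within distance $t$ of $\partial\Omega$ have volume $O(tL^{D-1})$.

## 4 Skeletons and Stretch

**Definition 4.1.** A *skeleton* of $K$ is a set $T$ of rows of $F$ that forms a basis of the row space. Its stiffness matrix is $K_T=\sum_{f\in T}ff^T$. The *stretch* of a row $f=\sum_{f'\in T}\sigma_{f'}f'$ is
$$\operatorname{st}_T(f)=\|\sigma\|^2=f^TK_T^+f .$$
The stretch $\operatorname{st}_T(e)$ of an element is the sum of the stretches of its rows.

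The total stretch equals $\operatorname{Tr}(K_T^+K)$. Since $K_T\preceq K$, the stretch of $e$ bounds its leverage, which is the maximum of $u^TK_eu/u^TKu$.

For a Laplacian the rows are the weighted edges. A skeleton is then a spanning tree, and Definition 4.1 gives the usual stretch.

On a simplicial mesh, one may take the rows of $F_e$ to be the elongations of the edges of $e$. This gives a truss matrix, which is regular when the mesh is quasi-uniform and is spectrally equivalent to the matrix of linear elements. A skeleton is then a minimally rigid spanning subgraph of the mesh.

## 5 Skeletons of Constant Average Stretch

Our main theorem bounds any prescribed moment of the stretch.

**Theorem 5.1.** *Let $K$ be $\beta$-regular and let $p\ge1$. There is a skeleton $T$ with*
$$\sum_e\operatorname{st}_T(e)^p=O(n).$$
*The skeleton, and upper bounds $s_e\ge\operatorname{st}_T(e)$ with $\sum_es_e^p=O(n)$, can be computed in $O(n)$ arithmetic operations. The matrix $K_T^+$ can be applied in $O(n)$ operations. The constants depend only on $D$, $\beta$, $p$ and the undilated domain.*

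So the average stretch is $O(1)$, and at the same time the maximum stretch is $O(n^{1/p})$. The proof needs four lemmas. The first two concern an idealized structure, and the other two transfer it to the mesh.

### 5.1 Assemblies of rigid cubes

Let $r$ be a power of two, and divide $[0,r]^D$ into unit cubes. A *system* assigns a resultant to each unit cube. It is balanced if these resultants sum to zero. Its norm is the Euclidean norm of the forces and of the moments about the centers of the cubes.

A *joint* $(A,B,x)$ consists of two unit cubes with a common facet and a corner $x$ of that facet. Each joint comes with $D$ *directions* in $\mathbb R^D$, which form a matrix with singular values in $[1/b,b]$. The directions will be dictated by the mesh, so we must allow them to be arbitrary. Each direction $t$ defines a *link*, which is the system with force $t$ at $x$ on $B$ and force $-t$ at $x$ on $A$.

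A set of links *carries* a system at *cost* $\|\sigma\|^2$ if the system is their linear combination with coefficients $\sigma$. A *corner load* of a dyadic cube consists of forces at its corners. Each force acts on the unit cube that lies inside the dyadic cube at that corner.

**Lemma 5.2.** *For every $\epsilon>0$ there is $C_1=C_1(D,b,\epsilon)$ with the following property. For every $r$ and every choice of directions, some linearly independent set of links carries each balanced corner load $g$ of $[0,r]^D$ at cost at most $C_1r^\epsilon\|g\|^2$.*

*Proof.* We use induction on $r$. Put $\rho(s)=C_1s^\epsilon$, with $C_1\ge1$. Implied constants in this proof depend only on $D$ and $b$.

*Blocks.* A *block* is a dyadic cube of side $s<r$ together with the links that the induction gives for it. A unit cube is a block with no links. We connect non-overlapping blocks in two ways.

- Suppose that two blocks share part of a facet and have a common corner $x$ on it. Their unit cubes at $x$ form a joint. A *pin* consists of all $D$ links of this joint. It transmits any unit force at $x$ at cost $O(1)$.
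- Suppose that two blocks of side $s$ share a facet. A *weld* consists of $d$ links, chosen by Lemma 2.2 from the joints at the corners of the facet. It transmits each resultant in exactly one way. By Lemma 2.1, the cost is $O(1)$ if the force is $O(1)$ and the moment about the facet is $O(s)$.

Blocks can be treated as rigid bodies. If the pins and welds balance the load on each block, then each block is left with a balanced corner load, which it carries. Conversely, a block's own links have total resultant zero. So in any linear dependency the pins and welds balance each block, and if their coefficients vanish then all coefficients vanish.

A *part* is a facet-connected union of equal blocks, welded along a spanning tree. A balanced load on the corners of its blocks determines the weld coefficients uniquely. Hence parts can also be treated as rigid bodies. A part with $O(1)$ blocks of side $s$ carries such a load of norm $O(1)$ at cost $O(\rho(s))$.

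*Struts.* We work in a coordinate plane with coordinates $(x,y)$. A square of side $s$ in this plane stands for the cube obtained by extruding it by $s$ in fixed coordinate directions normal to the plane. Let $P$ and $P'$ have coordinates divisible by $s$, and suppose that $P'-P=(X,\tau X)$ with $\tau\in\{0,1\}$ and $4s<X\le r$.

A *lever* of size $s$ with *input* $z$ is the part made of the four blocks in $z+[0,s]\times[-2s,2s]$. Its two *outputs* are
$$z+s(1,\tau)\pm(0,s).$$
Place a lever of size $s$ with input $P$. To each output pin the input of a lever of half the size, and continue down to size $s_q$, where $s_i=s/2^i$. Each pin exists because the smaller lever has a block on both sides of its input.

Levers of different sizes lie in different vertical slabs. The inputs of the levers of size $s_i$ are $4s_i$ apart. Hence no two levers overlap.

Build a second tree of levers by applying to the first the point reflection of the plane that exchanges $P$ and $P'$. In both trees, the final outputs have vertical offsets $\pm s_0\pm\dots\pm s_q$ from the line $PP'$. They are therefore matched by $2^{q+1}$ segments parallel to $PP'$, at vertical spacing $2s_q$.

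For each segment, form a *rod*. This is the part made of the closed dyadic squares of side $s_q/4$ that meet the segment and lie in the slab between the two trees. The rods do not overlap. Pin each rod to the levers at its two ends. We call the whole mechanism a *strut*. It lies between the vertical lines through $P$ and $P'$, within vertical distance $3s$ of $PP'$.

Suppose that outside forces act on the strut only at $P$ and $P'$. A rod has just two pins, so its force is parallel to $(1,\tau)$. If the outputs of a lever carry forces $f_\pm(1,\tau)$, then the moment about its input vanishes exactly when $f_+=f_-$, and the input carries their sum. By induction from the rods, all forces in the strut are determined by a single axial force along $PP'$. Any value of this force is possible.

A strut therefore acts as one link along $PP'$. Under a unit axial force, each lever of size $s_i$ carries $2^{-i}$ and each rod carries $2^{-q-1}$. A rod has $O(r/s_q)$ blocks, all within distance $O(s_q)$ of its line of force. The cost of the strut is thus
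$$O\Big(\sum_{i=0}^q2^i4^{-i}\rho(s_i)+2^q4^{-q}\frac r{s_q}\rho(s_q/4)\Big)=O\Big(\rho(s)+\frac rs\,\rho(s_q/4)\Big).\tag{5.1}$$

*The whole cube.* Let $s=r/2^a$ with $a\ge7$, and let $h=30s$. In each corner of $[0,r]^D$ place a *hub*, a cubical part of side $h$ made of blocks of side $s$. In each two-dimensional face, with coordinates $(x,y)\in[0,r]^2$, place the following struts, extruded inward and pinned to the hubs at their ends:

- struts from $(h,y_0)$ to $(r-h,y_0)$, for $y_0\in\{10s,\,20s,\,r-20s,\,r-10s\}$;
- the same four struts with the roles of $x$ and $y$ exchanged;
- a strut from $(h,h)$ to $(r-h,r-h)$.

The struts of one face overlap neither each other nor the hubs. On a strut, the two in-plane coordinates lie in $[7s,r-7s]$, and the other coordinates are within $s$ of $0$ or $r$. So struts of different faces do not overlap either.

Consider the bar framework formed by the edges of the cube and one diagonal of each two-dimensional face. It is infinitesimally rigid. To see this, extend a motion that stretches no bar to a multilinear field $u$. Each two-dimensional face is rigid in its own plane, so $\partial_iu_j+\partial_ju_i$ vanishes at every corner. This function is multilinear, so it vanishes identically, and $u$ is a rigid motion. By duality and scaling, a balanced corner load of norm one is carried by $O(1)$ forces in these bars.

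As a system on the hubs, a diagonal bar equals the corresponding strut. An edge bar equals twice the strut at offset $10s$ minus the strut at offset $20s$. So the load is carried by $O(1)$ axial forces in the struts.

There are $O(1)$ struts. Apply Lemma 2.2 to them, viewed as systems on the hubs, and keep only the chosen ones. The resulting set of links is independent, and the axial forces are still $O(1)$. Each hub adds cost $O(\rho(s))$. By (5.1), the total cost is at most
$$C_0\big(2^{-a\epsilon}+2^{a-(a+q+2)\epsilon}\big)\rho(r),$$
where $C_0$ depends only on $D$ and $b$. Choose $a$, and then $q$, so that the coefficient of $\rho(r)$ is at most one.

This proves the induction step for $r\ge2^{a+q+2}$. For smaller $r$, weld all unit cubes into one part, and choose $C_1$ large enough.∎

In the mesh the joints will be only approximately ideal, so we need a stable version.

**Lemma 5.3.** *For every $r$ there are $\delta>0$ and $\Lambda$ with the following property. Perturb each link by adding opposite moments of size at most $\delta$ to its two cubes. Then some set of perturbed links is a basis of the balanced systems, and its coefficients satisfy*

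*(a) $\|\sigma\|\le\Lambda\|w\|$ for every balanced system $w$;*

*(b) $\|\sigma\|^2\le2C_1r^\epsilon\|g\|^2$ for every balanced corner load $g$.*

*Proof.* Fix the directions. The unperturbed links span the balanced systems, because all unit cubes can be welded together. Extend the set of Lemma 5.2 to a basis. This does not change the coefficients of corner loads.

By continuity, the same set is a basis that satisfies (a), for some $\Lambda$, and (b) for all nearby directions and all sufficiently small perturbations. The admissible directions form a compact set, so finitely many such neighborhoods cover it. ∎

### 5.2 Rigid cubes inside the mesh

Let $\ell_0$ be a large constant, and let $\ell_i=\ell_0r^i$. A *cube of level $i$* is a closed cube of the grid with spacing $\ell_i$. For now, fix any nonempty family of level-0 cubes contained in $\Omega$, and call them *base cubes*. Until $r$ and $\ell_0$ are chosen, implied constants do not depend on them.

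Move each facet of a base cube inward by $2$. The *core* of the base cube is the set of elements that meet the interior of this smaller cube. Each core is connected through facets and lies in the interior of its base cube. Different cores therefore have no common nodes.

We first attach the nodes outside the cores. The *depth* of an element is its distance, through facets, from the cores. Color the elements with $O(1)$ colors so that elements of the same color share no node. Process the elements outside the cores in order of depth, breaking ties by color.

A node of $e$ is *new* if it belongs to no core and no earlier element. The element $e$ shares a facet with a core element or an earlier element. So, by Lemma 2.1, $\|F_eu\|=\Omega(\|u\|)$ for every $u$ supported on its new nodes. By Lemma 2.2, we can choose rows of $e$ whose restrictions to the new nodes form a square matrix with inverse of norm $O(1)$. Let $H$ be the set of all rows chosen in this way.

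On the nodes outside the cores, $H$ is block triangular and invertible. For a load $g$, subtract the unique combination of $H$ that cancels $g$ on these nodes, and call the result $\pi g$. The linear map $\pi$ preserves resultants, fixes loads on core nodes, and has kernel $\operatorname{span}H$.

For a force on an element of depth at most $t$, the back substitution has $O(t)$ rounds. Hence it moves the force by a distance $O(t)$, with coefficients bounded in terms of $t$.

**Lemma 5.4.** *There are constants $b$ and $\lambda$, depending only on $D$ and $\beta$, such that the following holds when $\ell_0\ge10\lambda$. Let base cubes $A,B$ share a facet with corner $x$. There are $D$ rows $f$ such that each $\pi f$ has norm $O(1)$ and is supported on core nodes of $A$ and $B$ within distance $\lambda$ of $x$. The total forces that these loads exert on the core of $B$ form a matrix with singular values in $[1/b,b]$.*

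*Proof.* Move from $x$ into the facet by $\lambda'\ge7$ in each tangential coordinate, reaching a point $x'$. The $O(1)$ elements that meet the open ball of radius $4$ about $x'$ are connected through facets, and they include an element of each core. So they have depth $O(1)$.

For each of their rows $f$, the load $\pi f$ therefore has norm $O(1)$ and is supported within some distance $\lambda_0$ of $x'$, where $\lambda_0$ does not depend on $\lambda'$. Taking $\lambda'=\lambda_0+7$ and $\lambda=D\lambda'$ gives the claim about supports. Let $t(f)$ be the total force of $\pi f$ on the core of $B$.

Apply any unit force $\phi$ at a node of one of these elements in the core of $B$. Balance it with $O(1)$ forces on one of these elements in the core of $A$. By Lemma 3.2, this load is $\sum\sigma_ff$ with $\|\sigma\|=O(1)$. It is fixed by $\pi$, so $\phi=\sum\sigma_ft(f)$. Now apply Lemma 2.2 to the vectors $t(f)$. ∎

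We call these rows *connectors*. A cube is *covered* if it is a union of base cubes. Its *corner nodes* are its core nodes within distance $\lambda$ of its corners. There are $O(1)$ of them, and at least one near each corner.

Let two covered cubes of level $i$ share a facet with corner $x$. Their base cubes at $x$ supply $D$ connectors, whose images under $\pi$ are supported on corner nodes of the two cubes. Measure lengths in units of $\ell_i$. The resultants of these images on the two cubes are then links as in Section 5.1, perturbed by opposite moments of size $O(1/\ell_i)$.

**Lemma 5.5.** *For every $\epsilon>0$ there is $r$ such that the following holds for every sufficiently large $\ell_0$. Each covered cube $Q$ of level $i$ has a set $T_Q$ of rows such that $\pi T_Q$ is a basis of the balanced loads on the core nodes of $Q$. The norm $|g|_Q$ of the coefficients of $g$ in this basis satisfies*
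$$|g|_Q\le C\ell_i^\epsilon\|g\|_1,$$
*where $C$ does not depend on $i$ or $Q$.*

*Proof.* At level 0, apply Lemma 2.2 to the rows of the core. Lemma 3.2 bounds the coefficients in terms of $\ell_0$.

At level $i+1$, take the sets of the $r^D$ children and add the connectors selected by Lemma 5.3. That lemma applies when $\ell_0$ is large enough compared with $1/\delta$. The new connectors match the resultants of $g$ on the children in exactly one way, and what remains is balanced on each child. So $\pi T_Q$ is a basis.

*Loads on corner nodes.* Let $P_i\ge1$ be the least number such that $|g|_Q\le P_i\|g\|$ for all balanced loads on the corner nodes of covered cubes of level $i$. Take such a load at level $i+1$, with $\|g\|=1$.

Move its forces to the exact corners, and remove the resulting imbalance using Lemma 2.1. This shows that, in units of $\ell_i$, its system on the children is within $O(1/\ell_i)$ of a balanced corner load of norm $O(1)$. If $\ell_0\ge\Lambda$, parts (a) and (b) of Lemma 5.3 give connector coefficients with $\|\sigma\|^2=O(C_1r^\epsilon)$.

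The remaining loads $g_A$ on the children $A$ are supported on their corner nodes. Each node is touched by $O(1)$ connectors, so $\sum_A\|g_A\|^2=O(1+\|\sigma\|^2)$. Since $|g|_Q^2=\|\sigma\|^2+\sum_A|g_A|_A^2$, we obtain
$$P_{i+1}^2\le C_2r^\epsilon P_i^2,$$
where $C_2$ depends on neither $r$ nor $\ell_0$. Choose $r$ with $r^\epsilon\ge C_2$, and then choose $\ell_0$. From here on, constants may depend on both. We have $P_i=O(\ell_i^\epsilon)$.

*General loads.* Consider a unit force $\phi$ at a core node, and let $Q_0\subset\dots\subset Q_i=Q$ be the cubes that contain the node. By Lemma 2.1, there is a load $g_j$ of norm $O(1)$ on the corner nodes of $Q_j$ with the same resultant as $\phi$. We have $|\phi-g_0|_Q=O(1)$.

The difference $g_j-g_{j+1}$ is balanced and is supported on corner nodes of the children of $Q_{j+1}$. By Lemma 5.3(a), it needs connector coefficients of norm $O(1)$. These leave balanced loads of norm $O(1)$ on the corner nodes of the children. Hence $|g_j-g_{j+1}|_Q=O(P_j)$, and summing over $j$ gives $|\phi-g_i|_Q=O(\ell_i^\epsilon)$.

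Apply this to every force of a balanced load $g$. What is left is a balanced load of norm $O(\|g\|_1)$ on the corner nodes of $Q$, to which the bound on $P_i$ applies. ∎

### 5.3 Proof of Theorem 5.1

Set $\epsilon=1/(4p)$ and fix $r$ and $\ell_0$ as in Lemma 5.5. If $L$ is bounded, Lemmas 2.2 and 3.2 suffice, so assume that $L$ is large. Let $I$ be the largest level with $2D\ell_I\le\operatorname{dist}(x_0,\partial\Omega)$. Then $\ell_I=\Theta(L)$.

**Covering the domain.** We select non-overlapping *main cubes*. The base cubes are the level-0 cubes inside them. The first main cube, the *root*, is a cube of level $I$ that contains $x_0$.

For $i=I,\dots,0$, run $C_3$ steps of breadth-first search from the level-$i$ cubes that are already covered. The search moves through facets and visits only level-$i$ cubes contained in $\Omega$. Each newly reached cube becomes a main cube, and the cube from which it was reached is its *partner*.

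Let $\Omega_i$ be the set of starting points of unit-speed curves to $x_0$ with
$$\operatorname{dist}(\gamma(t),\partial\Omega)\ge2D\ell_i+ct .$$
Such a curve stays in $\Omega_i$. If $i<I$, it reaches $\Omega_{i+1}$ within length $2D\ell_{i+1}/c$. If $i=I$, it reaches $x_0$ within length $O(\ell_I)$. The level-$i$ cubes that meet this arc lie in $\Omega$, are connected through facets, and number $O(1)$. By induction, for a large constant $C_3$, every level-$i$ cube that meets $\Omega_i$ is covered after round $i$.

The curve that (J) gives from a point $y$ satisfies
$$\operatorname{dist}(\gamma(t),\partial\Omega)\ge\max\{2ct,\ \operatorname{dist}(y,\partial\Omega)-t\}\ge ct+\frac{c}{1+2c}\operatorname{dist}(y,\partial\Omega).$$
So $\Omega_i$ contains every point at distance at least $C\ell_i$ from the boundary. The same curve reaches $\Omega_0$ within length $O(1)$. By Lemma 3.2, every element therefore has depth $O(1)$.

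**The skeleton.** Weld each main cube other than the root to its partner. To do so, apply Lemma 2.2 to the resultants of the connectors at the corners of their common facet. We may assume that $\ell_0$ is large enough for Lemma 2.1 to survive the perturbation of these resultants. A weld of level $i$ then consists of $d$ connectors, and it transmits a force $O(1)$ and a moment $O(\ell_i)$ with coefficients $O(1)$.

The welds join the main cubes into a tree. Let $T'$ consist of the welds and of the sets $T_Q$ of the main cubes. The resultants of a balanced load on the subtrees determine the weld coefficients, and the remaining load is balanced on each main cube. So $\pi T'$ is a basis of the balanced loads on core nodes, and $T=T'\cup H$ is a skeleton.

If $\pi f=\sum_{f'\in T'}\sigma_{f'}\pi f'$, then $f-\sum\sigma_{f'}f'$ is a combination of $H$. All depths are bounded, so its coefficients have norm $O(1+\|\sigma\|)$. Thus
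$$\operatorname{st}_T(f)=O(1+\|\sigma\|^2).\tag{5.2}$$

**The stretch.** For a row $f$ of an element $e$, the load $\pi f$ is balanced, has $\|\pi f\|_1=O(1)$, and is supported within a constant distance of $e$. Call $e$ *$i$-good* if this neighborhood lies in one covered cube of level $i$. By Lemma 5.5 and (5.2), an $i$-good element has stretch $O(\ell_i^{2\epsilon})$.

For an arbitrary element, transmit each force of $\pi f$ through the welds to the root. Levels do not decrease along this path, and the path has $O(1)$ main cubes of each level. So its welds of level $j$ are within distance $O(\ell_j)$ of the force, and their coefficients are $O(1)$. For each level, the loads left on the main cubes have total $1$-norm $O(1)$. By Lemma 5.5 and (5.2), every element has stretch $O(L^{2\epsilon})$.

An element that is not $i$-good is within distance $O(1)$ of a hyperplane of the level-$i$ grid, or within distance $O(\ell_i)$ of $\partial\Omega$. By (V), the number of such elements is
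$$O(L^D/\ell_i+L^{D-1}\ell_i),$$
which is $O(n/\ell_i)$ when $\ell_i\le\sqrt L$. Let $J$ be the last level with $\ell_J\le\sqrt L$. Set $s_e=C\ell_i^{2\epsilon}$ for the first $i\le J$ at which $e$ is $i$-good, and $s_e=CL^{2\epsilon}$ if there is none. Since $2\epsilon p=1/2$,
$$\sum_es_e^p=O(n)\Big(1+\sum_{i<J}\frac{\ell_{i+1}^{1/2}}{\ell_i}+\frac{L^{1/2}}{\ell_J}\Big)=O(n).$$

**Running time.** There are $O(n)$ cubes over all levels. Every choice of rows, including the one in Lemma 5.3, is a problem of constant size and can be made by exhaustive search. So the construction takes $O(n)$ operations.

To expand a balanced load in $T$, apply $\pi$ and find the weld coefficients by summing resultants over the tree of main cubes. Then compute the resultants of the remaining load on all cubes, from the bottom up. Next find the connector coefficients from the top down. A cube of level $i$ requires one constant-size solve and $O(i+1)$ updates to resultants of its descendants, and $\sum_i(i+1)n/r^{iD}=O(n)$. Finally, solve in the cores and find the coefficients of $H$ by back substitution.

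Preceded by orthogonal projection onto the balanced loads, this is a linear circuit of size $O(n)$ for a matrix $Y$ with $K_T^+=Y^TY$. Reversing the circuit applies $Y^T$ in $O(n)$ operations as well. ∎

**Comparison with the lower bound for graphs.** Every spanning tree of the square grid has average stretch $\Omega(\log n)$ [2]. Roughly speaking, at each scale $\ell$ a fraction $1/\ell$ of the edges must be routed over distance $\ell$, at a cost of at least $\ell$ each. Our skeleton makes equally long detours, equally often. By Lemma 5.5, however, a detour of length $\ell$ costs only $O(\ell^{2\epsilon})$, so the sum over the scales converges.

## 6 Effective Stiffness Sampling Around a Skeleton

A sample of $O(n\log n)$ elements, as in [4], need not be smaller than the mesh. A skeleton removes this obstacle, through the scaling argument of Koutis, Miller and Peng [11].

**Corollary 6.1.** *Let $T$ and $s_e$ be given by Theorem 5.1 with $p=1$, and let $\kappa\ge1$. Sample each element independently with probability $p_e=\min\{1,40s_e\ln n/\kappa\}$, and put*
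$$\tilde K=\kappa K_T+\sum_{e\text{ sampled}}p_e^{-1}K_e .$$
*The expected number of sampled elements is $O(n\log n/\kappa)$. With probability at least $1-2n^{-3}$,*
$$\tfrac12K\preceq\tilde K\preceq\tfrac32(\kappa+1)K .$$

*Proof.* The bound on the sample size follows from $\sum_es_e=O(n)$. The expectation $B=\kappa K_T+K$ satisfies $K\preceq B\preceq(\kappa+1)K$. Also $K_e\preceq s_eK_T\preceq(s_e/\kappa)B$.

Conjugate all terms by $B^{-1/2}$ on the range of $K$. Terms with $p_e<1$ then have norm at most $1/(40\ln n)$. The deterministic terms can be split into pieces that satisfy the same bound. Apply Theorem 2.3. ∎

## 7 A Lower Bound for Arbitrary Material Coefficients

Low-stretch trees exist for all edge weights. We now show that the corresponding statement for elasticity is false, even for isotropic materials on a square. The bound holds for all skeletons, whether or not they are easy to factor.

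**Theorem 7.1.** *There are arbitrarily large quasi-uniform triangulations of a square with the following property. Let $K_e=F_e^TF_e$ be the linear element matrices of a fixed isotropic material, with any choice of factors. There are weights $w_e\in\{W^{-1},1,W\}$, for some $W$ depending on the mesh and the factors, such that every skeleton of $\sum_ew_eK_e$ has total stretch $\Omega(n^{5/4})$.*

Here the rows of a weighted element are those of $\sqrt{w_e}F_e$. The mesh will encode a dense matrix that has no good basis.

**Lemma 7.2.** *For large $N$ there is $G\in\mathbb R^{N\times2N}$ such that, for every set $S$ of $N$ columns, $G_S$ is invertible and $\|G_S^{-1}G_{S^c}\|_F^2=\Omega(N^{3/2})$.*

*Proof.* Take $G$ Gaussian and $k=\lceil C'\sqrt N\rceil$, and fix $S$. By Theorem 2.4, $G_S$ has $k$ singular values of size $O(k/\sqrt N)$, except with probability $Ce^{-ck^2}$.

Project $G_{S^c}$ onto the left singular vectors of the $k$ smallest singular values. Conditioned on $G_S$, the squared norm of the projection is chi-squared with $kN$ degrees of freedom. It is at least $kN/2$, except with probability $e^{-kN/16}$.

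When both events hold, $\|G_S^{-1}G_{S^c}\|_F^2=\Omega(N^2/k)$. For large $C'$, a union bound covers the at most $4^N$ choices of $S$. Invertibility holds almost surely. ∎

*Proof of Theorem 7.1.* **The mesh.** Divide $[-1,2N+1]^2$ into unit cells. Triangulate each cell in a fixed way with four interior nodes, so that the triangles on its four sides have four different apexes. For each grid edge, choose one adjacent triangle and call it the *ear* of the edge. No two ears have the same apex.

For $1\le i\le N$ and $1\le j\le2N$, move the grid node $(j,2i-1)$ horizontally by $\eta G_{ij}$. Take $\eta>0$ so small that all triangles remain well shaped. We continue to name nodes and edges by their original positions.

The *frame* consists of the left column, the bottom row and the top row of cells. The weights are as follows.

- Weight $W$ goes to all triangles of the frame. It also goes to the ears of certain horizontal edges at heights $1,\dots,2N-1$: those between abscissas $0$ and $2N$ at even heights, and those between abscissas $1$ and $2N$ at odd heights.
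- Weight $1$ goes to the ears of the vertical edges at abscissas $1,\dots,2N$ between heights $0$ and $2N$. These $4N^2$ ears form $2N$ *chains*.
- All other triangles have weight $W^{-1}$.

Call the three classes heavy, medium and light.

The unweighted matrix has finitely many bases. So the nonzero coefficients of its rows in these bases are bounded away from zero. Take $W$ so large that a row has stretch at least $n^2$ whenever its expansion uses a row of a lighter class. We may then assume that the heavy rows of $T$ span all heavy rows, and that its heavy and medium rows span all medium rows.

**The structure of $T$.** Let $\mathcal U$ be the space of displacements that vanish on the frame and give zero energy to all heavy elements. The frame is rigid and all rows are balanced. Hence, as functionals on $\mathcal U$, the medium rows of $T$ form a basis for the span of all medium rows.

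In $\mathcal U$, the grid nodes of the chains have zero horizontal displacement at even heights, and a common horizontal displacement $z_i$ at height $2i-1$. The medium rows depend only on the following free coordinates:

- the vector $z\in\mathbb R^N$;
- the $2N(2N-1)$ vertical displacements of the inner grid nodes of the chains;
- the $8N^2$ coordinates of the apexes of medium ears.

For an edge $vv'$ put $\Delta_{vv'}=(u_v-u_{v'})\cdot(v-v')$. When we sum over chain $j$, the vertical displacements telescope, and we get
$$\sum_{vv'\text{ in chain }j}\Delta_{vv'}=2\eta(G^Tz)_j=:a_j .\tag{7.1}$$
For a given $z$, the vertical displacements can produce any values of $\Delta$ that satisfy (7.1). The energy of a medium ear, minimized over its apex, is $\Theta(\Delta^2)$.

If all medium ears have zero energy, then $G^Tz=0$. So $z=0$, and all the listed coordinates vanish. Therefore the medium rows of $T$ determine all these coordinates, and there are exactly $12N^2-N$ such rows.

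Each medium ear contributes at most three rows to $T$, and it must contribute two that determine its apex. So exactly $N$ ears contribute only two rows. Call them *broken*. The apex of a broken ear can always be moved so that its two rows vanish. No chain has two broken ears, since the piece between them could then slide vertically. Let $S$ be the set of the $N$ unbroken chains.

**Test displacements.** Define $u(z)\in\mathcal U$, linearly in $z$, as follows. In an unbroken chain, give each edge $\Delta=a_j/(2N)$. In a broken chain, give the broken edge $\Delta=a_j$ and the other edges $\Delta=0$. Move the apex of each broken ear so that its two rows in $T$ vanish. Move the other medium apexes so as to minimize the energy of their ears.

The energy of $u(z)$ in the heavy and medium rows of $T$ is at most $z^TAz$, where $A=(C\eta^2/N)G_SG_S^T$. For a medium row $f$, write $f^Tu(z)=\phi_f^Tz$. The broken ears alone show that
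$$\sum_f\phi_f\phi_f^T\succeq c\eta^2G_{S^c}G_{S^c}^T .$$
Expanding $f$ in $T$ and applying the Cauchy–Schwarz inequality gives $(\phi_f^Tz)^2\le\operatorname{st}_T(f)\,z^TAz$ for all $z$. Hence $\operatorname{st}_T(f)\ge\phi_f^TA^{-1}\phi_f$, and
$$\sum_f\operatorname{st}_T(f)\ge\frac{cN}{C}\|G_S^{-1}G_{S^c}\|_F^2=\Omega(N^{5/2}).$$
Since $n=\Theta(N^2)$, the theorem follows. ∎

## 8 Discussion and Conclusions

Elasticity differs from graphs in both directions. With bounded coefficients on a Lipschitz domain, its skeletons have smaller stretch than any spanning tree of a grid. With arbitrary coefficients, polynomial stretch can be unavoidable. Several questions remain.

- **The exponent for arbitrary coefficients.** The worst-case average stretch of the best skeleton is $\Omega(n^{1/4})$ by Theorem 7.1 and $O(n)$ by Lemma 2.2. We do not know the correct exponent.
- **Geometry.** Theorem 5.1 uses the domain only through (J) and (V). It gives no uniform bound for networks of slender beams or for strongly graded meshes.
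- **Other equations.** Lemma 5.2 depends on the balance of moments, and it has no counterpart for scalar diffusion. We do not know which elliptic systems have skeletons of constant average stretch.
- **Constants.** Our constants are very large, and some come from a compactness argument. A practical construction would need a much smaller mechanism for dividing forces.
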